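# Which Noise Makes Recurrent Neural Networks Easy to Learn? An Exponential Gap Between Discrete and Continuous Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-layered sigmoid recurrent networks with $w$ unbounded weights on sequences of length $T$, where every neuron is perturbed by independent noise with law $\mu$. The sample complexity is known to be at most logarithmic in $T$ for Gaussian noise, and at least linear without noise. We ask which laws produce this gap. Our main result is that small finitely supported noise never does. For every finitely supported $\mu$ on $(-1/6,1/6)$, such as a fair coin $\pm\sigma$, the sample complexity is $\Omega_\mu(w^2T)$ once $w$ exceeds a constant. In contrast, if $\mu$ has any absolutely continuous component, the sample complexity is $O_{\mu,w}(\log^2T)$. For Gaussian noise rounded to $b$ bits, the gap appears at $b=\Theta(\log w)$ when $T$ and $1/\sigma$ are polynomial in $w$.

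## 1 Introduction

A recurrent network applies one fixed block to each element of a sequence. Its size does not grow with the length $T$, but its capacity does, because every step can extract more digits from a real-valued weight. Koiran and Sontag (1998) showed that the VC dimension of sigmoid recurrent networks with $w$ weights lies between $\Omega(wT)$ and $O(w^4T^2)$.

Fathollah Pour and Ashtiani (2023) proved that noise changes this picture. If independent $\mathcal N(0,\sigma^2)$ noise is added to every neuron, the sample complexity under the ramp loss falls from $\Omega(wT)$ to $O(w\log(wT/\sigma))$. A tempting explanation is that noise of size $\sigma$ erases the digits below $\sigma$. If so, the shape of the noise should hardly matter, and a coin flip $\pm\sigma$ should serve as well as a Gaussian. The question is relevant because noise generated from a bounded number of random bits has finite support.

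We show that this explanation is wrong.

**Theorem 1 (Informal version of Theorem 8).** *For every finitely supported noise law on $(-1/6,1/6)$, all large $w$ and all $T\ge2$, the sample complexity of noisy recurrent networks is $\Omega(w^2T)$. For finitely supported noise of any amplitude, the same holds up to polylogarithmic factors when $w\ge\mathrm{polylog}(T)$.*

The proof builds a constant-size gadget that preserves a real number to any prescribed precision, for every realization of the noise. The difficulty is that the neurons which remove noise are noisy themselves, and the obvious scheme adds more noise values than it removes.

In the other direction, a trace of continuous noise is enough.

**Theorem 2 (Informal version of Theorem 10).** *If the noise law has a nonzero absolutely continuous part, then for each fixed $w$ the sample complexity is $O(\log^2T)$.*

The law may have atoms, and its density may be arbitrarily rough. The Gaussian proof does not apply here, since it needs small shifts of the noise law to be close in total variation.

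Our last result measures how finely a Gaussian must be sampled.

**Theorem 3 (Informal version of Corollary 12).** *Let $T$ and $1/\sigma$ be polynomial in $w$, and round the Gaussian noise to $b$ bits. There are constants $c,C>0$ such that the sample complexity is $\Omega(wT)$ for $b\le c\log w$ and $O(w\log w)$ for $b\ge C\log w$.*

Section 2 defines the model. Sections 3 and 4 state the lower and upper bounds, and Section 5 outlines their proofs. Section 6 lists open problems and Section 7 discusses related work. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and $\mu^n$ for the $n$-fold product of a law $\mu$ on $\mathbb R$. The Kolmogorov distance is
$$d_K(\mu,\nu)=\sup_t|\mu((-\infty,t])-\nu((-\infty,t])|.$$
The centered sigmoid $\phi(x)=\frac1{1+e^{-x}}-\frac12$ acts on vectors coordinatewise. Subscripts on $O$ and $\Omega$ list parameters on which the hidden constant may depend.

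### 2.2 Recurrent networks with general noise

We use the model of Fathollah Pour and Ashtiani (2023), with an arbitrary noise law.

**Definition 4 (Noisy Recurrent Class).** A *block* has widths $p_0=p+q-1,\ p_1,\dots,p_k=q$ with $\sum_ip_{i-1}p_i=w$. Its $i$-th layer maps $x$ to $\phi(W_i(x+z))$, where $W_i\in\mathbb R^{p_i\times p_{i-1}}$ and $z\sim\mu^{p_{i-1}}$ is drawn afresh at each use.

On an input $U\in[-1/2,1/2]^{p\times T}$ the block is applied $T$ times. At step $t$ it receives the $t$-th column of $U$ and the first $q-1$ coordinates of its previous output, which are zero at step 1. The *output of the network* is the last coordinate after step $T$.

Let $h_{\theta,\mu}(U)$ be the expected output of the network with weights $\theta$. The class $\mathcal H_\mu=\mathcal H_\mu(p,q,w,T)$ consists of these functions, over all depths, hidden widths and weights.

There are no biases. We call $x_j$ the *output* of a neuron and $x_j+z_j$ its *noisy value*. The inputs of a block count as the neurons of layer 0.

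### 2.3 PAC learning with ramp loss

Fix a margin $\gamma\in(0,1/2)$. All constants may depend on it.

**Definition 5 (Sample Complexity).** The ramp loss of $h$ at $(U,y)$, where $y\in\{-1,1\}$, is $\min\{1,\max\{0,1-yh(U)/\gamma\}\}$. The sample complexity $m_{\mathcal H}(\epsilon,\delta)$ is the least sample size for which some learner has the following guarantee. For every distribution, with probability at least $1-\delta$, its expected loss exceeds the infimum over $\mathcal H$ by at most $\epsilon$.

**Theorem 6 (Fathollah Pour and Ashtiani, 2023).** *For $\nu=\mathcal N(0,\sigma^2)$ with $0<\sigma<1$, empirical risk minimization learns $\mathcal H_\nu$ from a sample of size*
$$O\left(\frac{w\log\frac{2wT}{\epsilon\sigma}+\log(1/\delta)}{\epsilon^2}\right).\tag{2.1}$$

## 3 A lower bound for finitely supported noise

The constants in the lower bound depend on the additive structure of the support.

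**Definition 7 (Grid).** A *grid of rank $r$ and side $L\ge2$* is a set of the form
$$\Big\{g_0+\sum_{i=1}^rj_ig_i:\ j_i\in\{0,\dots,L-1\}\Big\},\qquad g_0,\dots,g_r\in\mathbb R.$$

Every set of $r$ reals lies in a grid of rank $r$ and side 2. The $b$-bit fixed-point numbers form a grid of rank 1 and side $2^b$.

**Theorem 8 (Main Result).** *For every $r$ there is a constant $c_r$ with the following property. Let $\mu$ be supported in $[-B,B]$ and in a grid of rank $r$ and side $L$. Put $L_*=L$ if $B<1/6$, and $L_*=CLB^2\log(wT)$ otherwise, where $C$ is a suitable constant. If $T\ge2$ and $w\ge L_*^{c_r}$, then there are $p,q$ such that for all $\epsilon,\delta\in(0,1/64)$,*
$$m_{\mathcal H_\mu}(\epsilon,\delta)=\Omega\left(\frac{w^2T/L_*^{c_r}+\log(1/\delta)}{\epsilon^2}\right).$$

For a coin $\pm\sigma$ with $\sigma<1/6$, the constants do not depend on $\sigma$. Thus networks of one fixed size need $\Omega(T)$ samples under coin noise, and $O(\log(T/\sigma))$ samples under Gaussian noise of the same variance.

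The theorem rests on the following statement, which involves no probability.

**Proposition 9 (Shattering Under Worst-Case Noise).** *Let $Z\subset(-1/6,1/6)$ be a nonempty subset of a grid of rank $r$ and side $L$. Let $J\ge1$, $T\ge2$ and $\gamma'<1/2$. There are an architecture with at most $JL^{O_r(1)}$ weights and a set of $J^2(T-1)$ input sequences with the following property. For every labeling $y$ of these sequences, some weights achieve $y(U)\cdot\mathrm{output}(U)\ge\gamma'$ for every sequence $U$ in the set and every choice of noise values in $Z$.*

## 4 PAC learning with non-Gaussian noise

**Theorem 10 (Noise With an Absolutely Continuous Part).** *Suppose that $\mu$ is not singular with respect to Lebesgue measure. Then for all $p,q,w,T$ and $\epsilon,\delta\in(0,1)$,*
$$m_{\mathcal H_\mu}(\epsilon,\delta)=O_{\mu,w}\left(\frac{\log^2(2T/\epsilon)+\log(1/\delta)}{\epsilon^2}\right).$$

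For example, replacing the coin by a Gaussian with any fixed positive probability turns the linear lower bound into a polylogarithmic upper bound.

A discrete law is at total variation distance 1 from every Gaussian. Over a bounded horizon, however, closeness in Kolmogorov distance suffices, however large the weights are.

**Theorem 11 (Replacing the Gaussian).** *Let $\nu=\mathcal N(0,\sigma^2)$ with $0<\sigma<1$. For every law $\mu$, all weights $\theta$ and all inputs $U$,*
$$|h_{\theta,\mu}(U)-h_{\theta,\nu}(U)|\le\frac{wT}{\sigma}\,d_K(\mu,\nu).$$
*Consequently, if $d_K(\mu,\nu)\le\gamma\epsilon\sigma/(4wT)$, then $m_{\mathcal H_\mu}(\epsilon,\delta)$ is bounded by (2.1).*

For $b\ge1$, the *$b$-bit Gaussian* is obtained by rounding $\mathcal N(0,\sigma^2)$ to the nearest of $2^b$ equally spaced points running from $-\sigma\sqrt{2b}$ to $\sigma\sqrt{2b}$.

**Corollary 12 (Number of Bits).** *There is $c>0$ such that the following hold for the $b$-bit Gaussian $\mu$, for every $\sigma\in(0,1)$.*

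1. *If $w$ is large, $2\le T\le2^{w^c}$ and $b\le c\log_2w$, then for some $p,q$ we have $m_{\mathcal H_\mu}(\epsilon,\delta)=\Omega(wT/\epsilon^2)$ for all $\epsilon,\delta<1/64$.*
2. *If $b\ge2\log_2\frac{8wT}{\gamma\epsilon\sigma}$, then $m_{\mathcal H_\mu}(\epsilon,\delta)$ is bounded by (2.1).*

## 5 Cancelling noise and covering noisy networks

### 5.1 Cancelling discrete noise

Store a real number at a scale far below the gaps between noise values. The next layer then sees $S+s$, where $s$ is the tiny signal and $S$ takes one of $M$ known values.

For a large gain $G$, the difference $\phi(2Gt)-\phi(Gt)$ is nearly linear close to $t=0$ and nearly zero away from it. Summing one such pair for each possible value of $S$ removes $S$ and amplifies $s$. But these $2M$ neurons receive fresh noise, whose sum has more than $M$ possible values. Repeating the step makes the width grow exponentially.

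To close the loop, we first shrink $S+s$ so that it passes almost linearly along a chain of single neurons. Meanwhile, a Boolean circuit writes $S$ *in binary*. We subtract $S$ one binary digit at a time, using $O(\log M)$ neurons. These neurons all have outgoing weight $\pm1$, and the place values of the digits appear in their outputs instead. Their total noise therefore has only $\mathrm{polylog}(M)$ possible values. The amplification step now needs only $\mathrm{polylog}(M)$ neurons, so a large constant $M$ sustains itself.

### 5.2 Covering without shift continuity

For Theorem 10 we split the law of the state noise into a smooth part and a signed remainder of norm less than 1. Expanding over time cuts the computation into segments separated by smooth noise. Segments much longer than $\log T$ contribute little. On a short segment we treat the noise as additional input and apply the classical bound for noiseless networks. That bound is quadratic in the length of the segment, which gives $\log^2T$.

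## 6 Conclusion and future work

The size of the noise does not determine whether a recurrent network can be learned from few samples. Small finitely supported noise can be cancelled at constant cost, whereas any absolutely continuous component makes the dependence on $T$ polylogarithmic.

Like the noiseless lower bounds, our construction uses large weights and exact arithmetic. It does not apply to machines that also round their weights or activations.

Several cases remain open:

- We do not treat singular laws with infinite support.
- For finitely supported noise of large amplitude, we need $w\ge\mathrm{polylog}(T)$.
- When $T$ is superpolynomial in $w$, Corollary 12 leaves a range of $b$ undecided.
- The upper bound valid for every law is $O(w^4T^2)$ (Remark 17), so the quadratic gap of the noiseless theory persists.

## 7 More on related work

The closest work is Fathollah Pour and Ashtiani (2023), which builds on the total variation covers of Fathollah Pour and Ashtiani (2022). Both treat Gaussian noise.

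Maass and Orponen (1998) showed that analog noise with a sufficiently regular density reduces recurrent systems to finite automata, and derived a VC bound. Maass and Sontag (1999) and Ben-Hur, Roitershtein and Siegelmann (2004) developed this theory further. These results concern systems that decide every input with a fixed reliability gap, which we do not assume. Splitting a Markov operator into a smoothing part and a strict contraction is the classical idea of quasi-compactness, which Ben-Hur et al. also use.

Several ingredients of our lower bound are known. Digit extraction, which gives the factor $w^2$ even without noise, appears in Koiran and Sontag (1997) and Bartlett, Maiorov and Meir (1998). So does the use of small and large gains to imitate linear and threshold gates. Cantor-set encodings were used by Siegelmann and Sontag (1995). Decoding and subtracting a discrete interferer is standard in communication theory. Our contribution is Lemma 19, which performs this cancellation at constant width using only noisy sigmoid neurons. Fault-tolerant constructions such as those of von Neumann (1956) and Zlokapa et al. (2022) protect Boolean values, whereas we need to protect a real number.

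Theorem 11 combines Lindeberg's replacement method with the integration by parts behind Koksma's inequality.

## A Miscellaneous facts

**Theorem 13 (Anthony and Bartlett, 1999, Theorem 5.2).** *For $\epsilon,\delta\in(0,1/64)$, agnostic learning of a class of VC dimension $D\ge1$ under the 0-1 loss requires $\Omega((D+\log(1/\delta))/\epsilon^2)$ samples.*

**Theorem 14 (Karpinski and Macintyre, 1997; see Anthony and Bartlett, 1999, Theorem 8.14).** *Suppose that a binary function of $(\theta,x)$, with $\theta\in\mathbb R^w$, is computed by at most $t$ arithmetic operations, exponentials and comparisons. As $\theta$ varies, it induces at most $\exp(O(w^2t^2+w\log n))$ labelings of any $n\ge w$ points $x$.*

**Theorem 15 (Standard; see Fathollah Pour and Ashtiani, 2023, Section 6).** *Suppose that $\mathcal H$ has a $\gamma\epsilon$-cover of size $N$ in $L_2$ of every empirical measure on $m$ points. Then, with probability at least $1-\delta$, empirical risk minimization has excess ramp loss at most*
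$$16\epsilon+24\sqrt{\frac{\ln N}m}+6\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

**Lemma 16.** *Let $g_\theta(\zeta)\in[-1/2,1/2]$, with $\theta\in\mathbb R^w$, be computed by $t$ operations as in Theorem 14. For every probability measure $P$ and $\eta\in(0,1)$, the class $\{g_\theta\}$ has an $\eta$-cover in $L_1(P)$ of size $\exp(O(w^2t^2+w\log(1/\eta)))$, consisting of members of the class.*

*Proof.* We follow Dudley (1978). Take $N\ge2$ functions at pairwise distance more than $\eta$. Draw $n=w+\lceil2\eta^{-1}\ln N\rceil$ independent points $(\zeta,u)$, with $\zeta\sim P$ and $u$ uniform on $[-1/2,1/2]$.

For two of the functions, the indicators $\mathbf 1[g_\theta(\zeta)>u]$ agree at all $n$ points with probability at most $e^{-\eta n}\le N^{-2}$. Hence some sample separates all pairs. Theorem 14 gives $\ln N=O(w^2t^2+w\log n)$, and solving for $\ln N$ gives the stated bound. A maximal separated set is a cover. ∎

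**Remark 17.** Let $\zeta$ consist of the input and all noise values, and let $g_\theta(\zeta)$ be the output of the network. Then $t=O(wT)$, and there are at most $2^w$ architectures. Lemma 16, Jensen's inequality and Theorem 15 give $m_{\mathcal H_\mu}=O(w^4T^2)$ for every $\mu$, at constant $\epsilon,\delta$.

## B Proof of the lower bound

In Sections B.1–B.3, the set $Z$ is as in Proposition 9. In particular $|Z|\le L^r$.

The weights will depend on a parameter $K\to\infty$ and will be bounded by powers of $K$. The architecture does not depend on $K$. Asymptotic statements about neurons refer to this limit, with everything else fixed, including the realization of the noise. We choose $K$ last.

A quantity is *negligible* if it is $O(K^{-j})$ for every $j$. We write $x\doteq x'$ if $x-x'$ is negligible. Since $\phi$ is Lipschitz, a negligible error remains negligible after any fixed number of layers.

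A neuron *holds the bit* $\beta\in\{0,1\}$ if its output is $\doteq\beta-\frac12$. Any neuron whose argument has fixed sign and modulus $\Omega(K)$ holds a bit. The *signed sum* of a list of pairs of neurons is the sum, over the pairs, of the first output minus the second.

### B.1 Reference neurons and bits

The model has no biases, so we supply a substitute. Choose $a>0$ such that the map
$$(\rho',z,\rho)\mapsto\frac{\phi(a\rho')+z}{\rho}$$
is injective on $(\frac12+Z)\times Z\times(\frac12+Z)$. To see that this is possible, view each expression as an analytic function of $a$. Its value at $0$ and its limit at infinity determine $z$ and $\rho$, and its slope at $0$ then determines $\rho'$. The functions are therefore distinct, and all but countably many $a$ work.

Put
$$R=\{(\rho,\ \phi(a\rho')+z):\ \rho,\rho'\in\tfrac12+Z,\ z\in Z\}.$$
Then $|R|\le|Z|^3$, and no two distinct points of $R$ are proportional.

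Each layer will contain two *reference neurons*, whose noisy values $(\rho,\tau)$ are negligibly close to a point of $R$. The neurons $\phi(K\rho)$ and $\phi(a\rho)$ pass this property to the next layer.

If $y,y'$ are the noisy values of neurons holding bits, then
$$\phi(Ky),\qquad\phi(-Ky),\qquad\phi(K(y+y'-\rho)),\qquad\phi(K(y+y'+\rho))$$
compute COPY, NOT, AND and OR. This is because three noise values add up to less than $1/2$ in modulus.

**Lemma 18 (Reading and Writing).** *Let $A\subset\mathbb R$ be finite and let $\Omega=A\times R$. Let $Y$ be a fixed linear combination of the noisy values of a layer. Suppose that $\mathbf y=(Y,\rho,\tau)$ tends to a point $\omega^*\in\Omega$, which may depend on the noise. The next layer can do each of the following, with weights that do not depend on $\omega^*$, $x$ or $\beta$.*

*(a) It can hold bits $\beta_\omega^+,\beta_\omega^-$ for $\omega\in\Omega$, with $\beta_\omega^+-\beta_\omega^-=\mathbf 1[\omega=\omega^*]$.*

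*(b) If $Y=\omega_1^*+K^{-2}(x+o(1))$ with $x\ne\frac12$, it can hold bits $\beta_\omega$ for $\omega\in\Omega$, with $\beta_{\omega^*}=\mathbf 1[x>\frac12]$.*

*(c) Suppose that $Y$ is the noisy value of a neuron holding a bit $\beta$. Let $\xi_0,\xi_1\in[-\frac14,\frac14]$, possibly depending on $K$. Then at most $2|Z|^4$ pairs of neurons can produce a signed sum $\doteq\xi_\beta$.*

*Proof.* No two distinct points of $\Omega$ are proportional, and none is proportional to $(1,0,0)$. Hence, for each $\omega\in\Omega$, there is a linear form $v_\omega$ on $\mathbb R^3$ such that
$$v_\omega(\omega)=0,\qquad v_\omega(1,0,0)=1,\qquad v_\omega(\omega')\ne0\quad\text{for }\omega'\in\Omega\setminus\{\omega\}.$$

(a) Use the neurons $\phi(K(v_\omega(\mathbf y)\pm c\rho))$ with a sufficiently small constant $c>0$. They hold $1$ and $0$ when $\omega=\omega^*$, and equal bits otherwise.

(b) Use $\phi\big(K^3v_\omega(\mathbf y)-K\rho/(2\omega_2)\big)$. The argument is $K(x-\frac12+o(1))$ when $\omega=\omega^*$, and has order $K^3$ otherwise.

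(c) Take $A=\{\pm\frac12\}+Z$, so that $\mathbf y\doteq\omega^*$. Put $\beta(\omega)=\mathbf 1[\omega_1>0]$. For each $\omega$ use the pair
$$\phi\big(Kv_\omega(\mathbf y)+\phi^{-1}(\xi_{\beta(\omega)})\,\rho/\omega_2\big),\qquad\phi\big(Kv_\omega(\mathbf y)\big).$$
For $\omega=\omega^*$ the outputs are $\doteq\xi_\beta$ and $\doteq0$. For every other $\omega$, both neurons hold the same bit. ∎

### B.2 Real arithmetic with noisy neurons

A *register* is a list of $n$ pairs of neurons in one layer. It *holds* $x\in\mathbb R$ if its signed sum is $K^{-2}(x+o(1))$. The noise in the signed sum of $n$ pairs belongs to
$$D_n=\Big\{\sum_{i=1}^rj_ig_i:\ j_i\in\mathbb Z,\ |j_i|<nL\Big\},\qquad|D_n|\le(2nL)^r.$$

An *instruction* acts on two reals $x_1,x_2\ne\frac12$. It computes the *test bits* $\beta_i=\mathbf 1[x_i>\frac12]$ and replaces each $x_i$ by
$$\lambda_ix_i+\alpha_i(\beta_1,\beta_2).$$
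Here the constants $\lambda_i>0$ and the functions $\alpha_i:\{0,1\}^2\to\mathbb R$ are arbitrary.

**Lemma 19 (Executing an Instruction).** *There are $n,d,N\le L^{O_r(1)}$, with $d\ge2$, such that every instruction is implemented by $d+1$ layers of width $N$ in the following sense. Suppose that layer 0 contains reference neurons and two registers of $n$ pairs, holding $x_1,x_2\ne\frac12$. Then, for all noise values in $Z$, layer $d+1$ contains reference neurons, neurons holding the test bits, and two registers of $n$ pairs holding the results.*

*Proof.* We describe the neurons for one register. Suppose that it holds $x$ and should hold $x'=\lambda x+\alpha(\beta_1,\beta_2)$ afterwards. We choose $d$ in Step 2 and $n$ in Step 5.

*Step 1: carrying the signal.* The noisy signed sum of the register is
$$Y_1=S_1+K^{-2}(x+o(1)),\qquad S_1\in D_n.$$
Put $\eta_k=K^{-2^k}$ and $\eta=\eta_d$. In each layer $k\in[d]$, place a *carrier* neuron with output $C_k=\phi(4\eta_kY_k)$. Write its noisy value as $Y_{k+1}=C_k+S_{k+1}$, where $S_{k+1}\in Z$.

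Since $\phi(4t)=t+O(t^3)$, we have $C_k=\eta_k(Y_k+O(\eta_k^2))$. Also
$$\pi_k:=\eta_k\eta_{k+1}\cdots\eta_d=\eta^2/\eta_k.$$
Thus $\pi_1K^{-2}=\eta^2$ and $\pi_k\eta_k^2=o(\eta^2)$. Unrolling the recursion gives
$$C_d=\sum_{k=1}^{d-1}\pi_kS_k+\eta S_d+\eta^2(x+o(1)).\tag{B.1}$$

*Step 2: recording the noise.* For $2\le k\le d-1$ we have $Y_k=S_k+o(1)$. Apply Lemma 18(a) with $A=Z$. Layer $k$ then holds at most $2|Z|^4$ bits satisfying
$$S_k=\sum_\omega\omega_1(\beta_\omega^+-\beta_\omega^-).$$
Copy these bits forward to layer $d-1$.

Next apply parts (a) and (b) to $Y_1$, with $A=D_n$. Fix one representation $\sum_ij_ig_i$, with $|j_i|<nL$, of every element of $D_n$. Each binary digit of the integers $j_i+nL$ that represent $S_1$ is an OR of some of the indicators $I_\omega=\beta_\omega^+\wedge\neg\beta_\omega^-$. There are $r\lceil\log_2(2nL)\rceil$ such digits, and $S_1$ is an affine function of them.

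The test bit of the register is $\bigvee_\omega(I_\omega\wedge\beta_\omega)$. From the test bits of both registers, compute the indicators of the four values of $(\beta_1,\beta_2)$.

Binary trees of gates deliver all these bits to layer $d-1$, with $d=O_r(\log(nL))$ and width $(nL)^{O_r(1)}$.

*Step 3: subtracting the record.* By Step 2, the quantity
$$-\sum_{k=1}^{d-1}\pi_kS_k+\frac{\eta^2}{\lambda}\,\alpha(\beta_1,\beta_2)$$
is a sum of $O_r(L^{4r}\log(nL))$ terms. Each term is $o(1)$ and is a function of a single bit held in layer $d-1$. By Lemma 18(c), up to a negligible error this quantity is the signed sum of
$$n'=O_r(L^{8r}\log(nL))$$
pairs in layer $d$.

Let $Y$ be the noisy signed sum of these pairs plus the noisy value of the last carrier. By (B.1),
$$Y=S+\eta S_d+\eta^2\big(x'/\lambda+o(1)\big),\qquad S\in Z+D_{n'}.\tag{B.2}$$

*Step 4: amplifying.* Let
$$Q=\{(s/\varrho,\ z/\varrho):\ s\in Z+D_{n'},\ z\in Z,\ \varrho\in\tfrac12+Z\}\subset\mathbb R^2,$$
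and let $G=4\lambda K^{-2}\eta^{-2}$. Let $\rho$ be the noisy value of the first reference neuron of layer $d$, so that $\rho\doteq\rho_0$ for some $\rho_0\in\frac12+Z$. For each $(u,v)\in Q$, place in layer $d+1$ the pair
$$\phi(2Gt_{u,v}),\quad\phi(Gt_{u,v}),\qquad\text{where }t_{u,v}=Y-(u+\eta v)\rho.$$

Exactly one element of $Q$ equals $(S/\rho_0,S_d/\rho_0)$. For this element, (B.2) gives $Gt_{u,v}=4K^{-2}(x'+o(1))$. Its pair contributes $K^{-2}(x'+o(1))$ to the signed sum.

For every other element,
$$t_{u,v}=(S-u\rho_0)+\eta(S_d-v\rho_0)+O(\eta^2),$$
and at least one of the two brackets is a nonzero constant. Hence $|Gt_{u,v}|=\Omega(K^{-2}/\eta)=\Omega(K^2)$. Both neurons hold the same bit, so the pair contributes negligibly. The total signed sum is therefore $K^{-2}(x'+o(1))$.

*Step 5: closing the loop.* It remains to ensure that $|Q|\le n$, since missing pairs can be filled with neurons of zero weights. We have
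$$|Q|\le L^{3r}(2n'L)^r=O_r\big(L^{8r^2+4r}\log^r(nL)\big).$$
For $n=L^j$ this is $O_r((j+1)^rL^{8r^2+5r})$. If $j$ is large enough in terms of $r$, it is at most $n$ for every $L\ge2$. With this choice, $d$ and the width are $L^{O_r(1)}$. Finally, copy the test bits to layer $d+1$ and pad all layers to a common width $N$. ∎

### B.3 Proof of Proposition 9

The recurrent state is a register holding a number $x$, initially $0$. The input supplies the reference neurons and a second register, which holds an integer counter $c$. Concretely, each input column is
$$\big(\tfrac12,\ \phi(a\rho'),\ K^{-2}c,\ 0,\dots,0\big)$$
for a fixed $\rho'\in\frac12+Z$. Thus $p=2n+2$ and $q=2n+1$.

Let $\vartheta_1,\dots,\vartheta_J\in[0,1)$ have $JT$ ternary digits each, all in $\{0,2\}$. Write $\beta=\mathbf 1[x>\frac12]$ and $f=1-\mathbf 1[c>\frac12]$, both evaluated at the start of the current instruction. Using Lemma 19, the block executes the following program.

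| Instruction | New $x$ | New $c$ |
|---|---|---|
| $i\in[J]$ | $x+f\vartheta_i$ | $c-1+2Jf$ |
| $J+j$, for $j\in[J]$ | $3x-2\beta$ | $c-1+2Jf(1+\beta)$ |
| $2J+1$ | $x$ | $c-2J$ |
| $2J+2$ | $x$ | $c$ |

The last layer keeps only the register of $x$ and, as its last coordinate, the test bit of $c$. The block has $JL^{O_r(1)}$ weights.

Suppose that the counter starts at $k_0-1$, where $k_0\in[2J+1]$. It reaches $0$ at the start of instruction $k_0$. If $k_0\le2J$, it is then raised enough to stay positive through instruction $2J$. So, among the first $2J$ instructions, $f=1$ only at instruction $k_0$.

If $k_0=J+j$, the final counter is $k_0-1-2J(1-\beta)$, where $\beta$ is the test bit of $x$ at instruction $k_0$. This exceeds $\frac12$ exactly when $\beta=1$. The last coordinate therefore holds $\beta$.

For $i,j\in[J]$ and $t\in[T-1]$, define the sequence $U_{i,t,j}$ by taking

- $k_0=i$ at step $T-t$;
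- $k_0=J+j$ at step $T$;
- $k_0=2J+1$ at all other steps.

On this sequence, $x$ stays $0$ until $\vartheta_i$ is loaded at step $T-t$. Each later instruction of the second kind tests and deletes its leading ternary digit. In particular, neither $x$ nor $c$ ever equals $\frac12$, so Lemma 19 applies throughout. Exactly $tJ$ digits are deleted before step $T$. Hence the output tends to $+\frac12$ if digit $tJ+j$ of $\vartheta_i$ is $2$, and to $-\frac12$ if it is $0$.

Different triples $(i,t,j)$ address different digits, so every labeling is obtained. There are finitely many labelings, sequences and noise realizations. One sufficiently large $K$ therefore puts all inputs in $[-1/2,1/2]$ and gives margin $\gamma'$ in all cases. ∎

### B.4 Proof of Theorem 8

We show that $\mathcal H_\mu$ shatters at least $w^2T/L_*^{c_r}$ sequences with margin $\gamma$.

*Small amplitude.* If $B<1/6$, apply Proposition 9 to the support of $\mu$, with $\gamma'=\gamma$. Take the largest $J$ for which the network has at most $w/2$ weights. Then $J\ge w/L^{O_r(1)}$.

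*Arbitrary amplitude.* If $B\ge1/6$, let
$$k=\left\lceil72B^2\ln\frac{4wT}{1/2-\gamma}\right\rceil.$$
Given a network, replace each neuron by $k$ copies and $k$ negated copies, which is possible because $\phi$ is odd. Do this also for the input and state coordinates, but keep a single output coordinate. Let the next layer read the signed sum of the copies divided by $2k$.

This multiplies the number of weights by at most $4k^2$. The new network simulates the original one with noise values $\frac1{2k}\sum_{i=1}^k(z_i-z_i')$, which lie in a grid of rank $r$ and side $2kL$. There are at most $wT$ such values. By Hoeffding's inequality, they all lie in $(-1/6,1/6)$ except with probability at most
$$2wTe^{-k/(72B^2)}\le(1/2-\gamma)/2.$$

Apply Proposition 9 to the points of this grid in $(-1/6,1/6)$, with $\gamma'=(1/2+\gamma)/2$. The expected output then has margin at least $\gamma'-(1/2-\gamma)/2=\gamma$. Since $2kL\le L_*$ for a suitable constant $C$, we can take $J\ge w/L_*^{O_r(1)}$ while using at most $w/2$ weights.

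*Exactly $w$ weights.* In both cases the network has at least seven hidden layers, all of the same width $N$. At least $w/2\ge4N^2$ weights remain to be added. An idle neuron in hidden layer 2 adds $2N$ weights. After that, each idle neuron in layer 3 adds $2N+1$ weights, and each one in layer 6 adds $2N$. Every total of at least $4N^2$ can be reached in this way.

*From shattering to learning.* Consider distributions supported on the shattered sequences. The best ramp loss in $\mathcal H_\mu$ is at most the best 0-1 loss of any labeling. The ramp loss of any predictor is at least the 0-1 loss of its sign. A learner for $\mathcal H_\mu$ therefore yields a 0-1 learner, with the same $\epsilon$ and $\delta$, for the class of all labelings. Theorem 13 completes the proof. ∎

## C Proofs of the upper bounds

### C.1 Proof of Theorem 10

There are finitely many architectures for each $w$, so it suffices to cover one of them.

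Let $\xi_t$ consist of the $t$-th input and all noise of step $t$, except the noise added to the recurrent state. Step $t$ maps the noisy state $y$ to a point $f_\theta(y,\xi_t)\in[-1/2,1/2]^q$. For convenience we take $y\in\mathbb R^q$ and let $f_\theta$ ignore the last coordinate.

Fix $\xi=(\xi_1,\dots,\xi_T)$. Define operators on bounded functions by
$$F_t\psi(y)=\psi(f_\theta(y,\xi_t)),\qquad M\psi(x)=\int\psi(x+z)\,d\mu^q(z).$$
A measure written to the left of a function denotes integration. Let $\ell(x)$ be $x_q$ clipped to $[-1/2,1/2]$. The expected output given $\xi$ is
$$H_\theta(\xi)=\mu^qF_1MF_2\cdots MF_T\ell.$$

*Splitting the noise.* The absolutely continuous part of $\mu^q$ has positive mass. Approximating its density in $L_1$, we can write $\mu^q=\nu_0+\nu_1$, where:

- $\nu_0$ is nonnegative, has mass at most 1, and has a Lipschitz density with compact support;
- $\nu_1$ is a signed measure with $|\nu_1|(\mathbb R^q)\le\kappa<1$.

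Write $M=M_0+M_1$ accordingly. There are a probability measure $\lambda$ and a constant $\Lambda\ge1$, depending only on $\mu$ and $q$, such that:

1. $\mu^q\le\Lambda\lambda$, and $\pi M_0\le\Lambda\lambda$ for every probability measure $\pi$ on $[-1/2,1/2]^q$;
2. $M_0\psi$ is $\Lambda$-Lipschitz for $\|\cdot\|_1$ whenever $|\psi|\le1/2$.

For the first property, take $\lambda$ to be the average of $\mu^q$ and the uniform law on a large cube. The second holds because the density of $\nu_0$ is Lipschitz and compactly supported.

*Cutting into segments.* For $s\le t$, put $G_{s,t}=F_sM_1F_{s+1}\cdots M_1F_t$. Its norm on bounded functions is at most $\kappa^{t-s}$. Expanding each $M$ gives
$$H_\theta(\xi)=\sum\mu^q\,G_{1,t_1}M_0G_{t_1+1,t_2}M_0\cdots M_0G_{t_j+1,T}\,\ell,$$
where the sum runs over all partitions of $[T]$ into intervals.

Let primes refer to a second weight vector $\theta'$. In each summand, replace the factors $G$ by $G'$ one at a time, from right to left. Collecting the resulting differences by interval gives
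$$H_\theta(\xi)-H_{\theta'}(\xi)=\sum_{1\le s\le t\le T}\alpha_s\,(G_{s,t}-G'_{s,t})\,\psi_t.\tag{C.1}$$
Here $\alpha_1=\mu^q$ and $\psi_T=\ell$. For $s>1$ and $t<T$,
$$\alpha_s=\mu^qF_1M\cdots MF_{s-1}M_0,\qquad\psi_t=M_0F'_{t+1}M\cdots MF'_T\ell,$$
because summing over the partitions on either side of $[s,t]$ restores the operators $M$. Consequently $\alpha_s$ is a nonnegative measure of mass at most 1, and $\alpha_s\le\Lambda\lambda$. Likewise $|\psi_t|\le1/2$, and $\psi_t$ is $\Lambda$-Lipschitz.

Fix $k\ge1$. The terms of (C.1) with $t-s\ge k$ contribute at most $T\kappa^k/(1-\kappa)$ in total.

For the other terms, let $f^{s,t}_\theta(y,z,\xi)$ be the result of running steps $s,\dots,t$ from the noisy state $y$, with intermediate state noise $z$. Choose a probability measure $\lambda_1\ge|\nu_1|$. The term indexed by $(s,t)$ has modulus at most
$$\Lambda^2\,\mathbb E_{y\sim\lambda,\ z\sim\lambda_1^{t-s}}\big\|f^{s,t}_\theta(y,z,\xi)-f^{s,t}_{\theta'}(y,z,\xi)\big\|_1.$$

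*Covering the short segments.* Let $\mathcal D$ be any law of the input. Together with $\mu$, it determines the law of $\xi$. Draw a uniform pair $(s,t)$ with $0\le t-s<k$ and a uniform coordinate $i\in[q]$, and draw $y,z,\xi$ as above. Let $P$ be the law of
$$\zeta=(t-s,\ i,\ y,\ z,\ \xi_s,\dots,\xi_t),$$
and let $g_\theta(\zeta)$ be the $i$-th coordinate of $f_\theta^{s,t}(y,z,\xi)$. The measure $P$ does not depend on the weights. Averaging the bounds above over $\xi$ gives
$$\|h_{\theta,\mu}-h_{\theta',\mu}\|_{L_1(\mathcal D)}\le\frac{T\kappa^k}{1-\kappa}+q\Lambda^2T^2\,\|g_\theta-g_{\theta'}\|_{L_1(P)}.$$

Given $\eta\in(0,1)$, choose $k=O_{\mu,w}(\log(2T/\eta))$ so that the first term is at most $\eta/2$. The function $g_\theta$ is computed by $O(wk)$ operations. Lemma 16, applied at radius $\eta/(2q\Lambda^2T^2)$, yields an $\eta$-cover of $\mathcal H_\mu$ in $L_1(\mathcal D)$ of size
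$$\exp\big(O_{\mu,w}(\log^2(2T/\eta))\big).$$
Two hypotheses differ by at most 1 at every point, so this is also a $\sqrt\eta$-cover in $L_2(\mathcal D)$. Take $\eta=(\gamma\epsilon/32)^2$ and apply Theorem 15 with $\epsilon/32$ in place of $\epsilon$. ∎

### C.2 Proof of Theorem 11

List the noise variables in the order in which they are used. Change their laws from $\nu$ to $\mu$ one at a time, starting from the first.

Consider the change of a variable $z$ that enters layer $i$ at some step. All noise in later layers and later steps is still Gaussian. Condition on the earlier noise and on the other noise entering this layer. The output of the layer is then $x(z)=\phi(u+zv)$ for fixed $u,v\in\mathbb R^{p_i}$. Each coordinate is monotone in $z$ and ranges over an interval of length at most 1. The curve $x(z)$ therefore has $\ell_1$ length at most $p_i$.

Let $\psi(x)$ be the expected final output when this layer outputs $x$. At the last layer of step $T$, the function $\psi$ is a coordinate. Otherwise it is a Gaussian average of a function with values in $[-1/2,1/2]$, and
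$$d_{TV}\big(\mathcal N(x,\sigma^2I),\mathcal N(x',\sigma^2I)\big)\le\|x-x'\|_2/(2\sigma).$$
In both cases $\psi$ is $(1/\sigma)$-Lipschitz for $\|\cdot\|_1$.

Thus $z\mapsto\psi(x(z))$ is continuous and has variation at most $p_i/\sigma$. Integration by parts shows that its means under $\mu$ and $\nu$ differ by at most $d_K(\mu,\nu)\,p_i/\sigma$. Summing over all noise variables gives
$$T\sum_ip_{i-1}p_i\,\frac{d_K(\mu,\nu)}\sigma=\frac{wT}\sigma\,d_K(\mu,\nu).$$

Now suppose that $d_K(\mu,\nu)\le\gamma\epsilon\sigma/(4wT)$. The ramp loss is $(1/\gamma)$-Lipschitz, so the losses of $h_{\theta,\mu}$ and $h_{\theta,\nu}$ differ by at most $\epsilon/4$ for every $\theta$. Use Theorem 6 to find $h_{\hat\theta,\nu}$ with excess loss at most $\epsilon/2$ in $\mathcal H_\nu$. Then $h_{\hat\theta,\mu}$ has excess loss at most $\epsilon$ in $\mathcal H_\mu$. ∎

### C.3 Proof of Corollary 12

For part 1, apply Theorem 8 with $r=1$, $L=2^b\le w^c$ and $B=\sqrt{2b}$. For large $w$ we have $L_*\le w^{3c}$. Taking $c=1/(3c_1)$ gives $L_*^{c_1}\le w$, and the bound follows.

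For part 2, note that between the extreme grid points, the two distribution functions differ by at most half the spacing times the maximum Gaussian density. This is $\sqrt{b/\pi}/(2^b-1)$. Outside these points they differ by at most $e^{-b}$. Hence
$$d_K\big(\mu,\mathcal N(0,\sigma^2)\big)\le2\sqrt b\,2^{-b}\le2\cdot2^{-b/2}\le\frac{\gamma\epsilon\sigma}{4wT},$$
and Theorem 11 applies. ∎
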